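# A short convergence proof for the ADMM approach to the inverse Potts problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Storath, Weinmann and Demaret proved that their ADMM iteration for the inverse Potts problem converges whenever the coupling parameters $\mu_k$ are non-decreasing and $\sum_k\mu_k^{-1/2}<\infty$. We derive this theorem, under the same hypotheses, from one telescoping inequality. The central step of the original proof, a uniform bound on the residuals, is not needed. The only property of the data term that we use is its non-negativity. The argument therefore also covers non-convex data terms and other splittings.

**Index Terms**—Inverse Potts functional, jump-sparsity, ADMM, increasing penalty, convergence.

## I. Introduction

Suppose that a signal in $\mathbb R^n$ with few jumps is observed through an arbitrary real or complex $m\times n$ matrix $A$, and that $b$ is the noisy observation. Storath, Weinmann and Demaret [1] estimate the signal by means of the *inverse Potts problem*

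$$
P_\gamma(x)=\gamma\|\nabla x\|_0+\|Ax-b\|_p^p\to\min, \tag{1}
$$

where $\gamma>0$ and $p\ge1$. The quantity $\|\nabla x\|_0$ counts the pairs $(i,j)$ with $x_i\ne x_j$ in a fixed finite set $E$ of neighboring indices. For univariate signals, $E$ consists of the pairs $(i,i+1)$. For images, it is the edge set of the pixel grid.

The method proposed in [1] for this problem is an alternating direction method of multipliers (ADMM):

$$
\left\{
\begin{aligned}
u^{k+1}&\in\arg\min_u\ \gamma\|\nabla u\|_0+\tfrac{\mu_k}{2}\big\|u-\big(v^k-\tfrac{\lambda^k}{\mu_k}\big)\big\|_2^2,\\
v^{k+1}&=\arg\min_v\ \|Av-b\|_p^p+\tfrac{\mu_k}{2}\big\|v-\big(u^{k+1}+\tfrac{\lambda^k}{\mu_k}\big)\big\|_2^2,\\
\lambda^{k+1}&=\lambda^k+\mu_k(u^{k+1}-v^{k+1}).
\end{aligned}
\right. \tag{2}
$$

We regard the convergence of this method [1, Theorem 6] as the main theorem of that paper. It is stated there for geometrically growing $\mu_k$, and it is proved under the weaker condition

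$$
0<\mu_0\le\mu_1\le\cdots,\qquad \sum_{k=0}^\infty\frac1{\sqrt{\mu_k}}<\infty. \tag{3}
$$

Our purpose is to give a simpler proof for all sequences satisfying (3).

### A. Known approaches to convergence

The first line of (2) is easy to control because the jump penalty is bounded. The work lies in the second line, where the data term is unbounded.

In [1], the minimizer $v^{k+1}$ is compared with the center $u^{k+1}+\lambda^k/\mu_k$ of the quadratic term. The residual at the center is estimated through the $\ell^2\to\ell^p$ operator norm of $A$. Taking $p$-th roots gives a recursion for $\|Av^k-b\|_p$, which is solved to show that the residuals are bounded. This bound is then fed back into the comparison to estimate $v^{k+1}-v^k$. A multivariate splitting is treated along similar lines in [2].

Chan, Wang and Elgendy [3] analyze a related iteration with a general bounded denoiser, and Gavaskar and Chaudhury [4] complete that analysis for an adaptive choice of $\mu_k$. Both papers assume a data term with bounded gradient. This does not cover (1): for $p>1$ and $A\ne0$ the gradient is unbounded on $\mathbb R^n$, and for $p=1$ it need not exist.

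Cascarano, Calatroni and Loli Piccolomini [5] treat a different splitting for $p=2$. They require $\sum_k\sqrt{k/\mu_k}<\infty$. This is more restrictive than (3), since it excludes $\mu_k=(k+1)^q$ for $2<q\le3$.

### B. Proposed approach

We compare $v^{k+1}$ with $v^k$. The data term then enters only through the difference of its values at consecutive iterates. We do not estimate these values at all. Instead we bound the length of the $k$-th step by an expression that is *linear* in their difference, with coefficient $\mu_k^{-1/2}$. Since this coefficient is non-increasing, the data term telescopes away when the steps are summed. This removes the operator norm estimate, the residual recursion and the second use of the comparison.

The individual tools are known. The estimate for the first line of (2) is the one in [1], and we rederive it below. Comparison with the previous iterate is customary for descent methods. If it is used term by term, it gives steps of size $O(\sqrt{k/\mu_k})$, and we believe that this is how the hypothesis of [5] arises. Combining the arithmetic-geometric mean inequality with telescoping to obtain finite length is familiar from Kurdyka–Łojasiewicz arguments [6]. What we have not found in earlier work is inequality (7) below, which reaches the full range (3) with no regularity assumption on the data term.

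### C. Outline of the paper

Section II states the results for the inverse Potts problem. Section III records what else the same argument yields. All proofs are in Section IV, and the proof of the main theorem is Section IV-B.

## II. The inverse Potts problem and its ADMM iteration

We begin with the existence statement [1, Theorem 1], which also ensures that (2) can be carried out.

**Theorem 1.** *The functional $P_\gamma$ attains its infimum.*

The proof in [1] uses a complement of $\ker A$, the lower semicontinuity of an auxiliary jump count, and a minimizing sequence. In Section IV-A we replace this by an enumeration of jump sets. We claim no novelty for that device. Fornasier and Ward [7] use a finite decomposition for truncated penalties with a quadratic data term, and Zhang and Li [8] enumerate supports for $\ell^0$ problems.

By Theorem 1 with $A=\mathrm{id}$ and $p=2$, the first subproblem of (2) has a solution. The second has a unique solution because its objective is continuous, coercive and strictly convex. The main theorem reads as follows.

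**Theorem 2.** *Assume (3). For arbitrary $v^0,\lambda^0\in\mathbb R^n$ and any choice of minimizers in (2), there is $x^*\in\mathbb R^n$ such that*

$$
u^k\to x^*,\qquad v^k\to x^*,\qquad \lambda^k/\mu_k\to0. \tag{4}
$$

This is the complete conclusion established in [1]. In particular, the stopping criterion $\|u^k-v^k\|_2^2<\mathrm{TOL}$ used there is met after finitely many steps for every $\mathrm{TOL}>0$. As in [1], the limit is not claimed to minimize $P_\gamma$.

## III. Applications to other data terms and splittings

Let $L$ be a real $r\times n$ matrix and let $0\le M<\infty$. Let $R:\mathbb R^r\to[0,M]$ and $D:\mathbb R^n\to[0,\infty)$ be arbitrary functions. The ADMM iteration for $R(Lv)+D(v)\to\min$ is

$$
\left\{
\begin{aligned}
u^{k+1}&\in\arg\min_u\ R(u)+\tfrac{\mu_k}{2}\big\|u-\big(Lv^k-\tfrac{\lambda^k}{\mu_k}\big)\big\|_2^2,\\
v^{k+1}&\in\arg\min_v\ D(v)+\tfrac{\mu_k}{2}\big\|Lv-\big(u^{k+1}+\tfrac{\lambda^k}{\mu_k}\big)\big\|_2^2,\\
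\lambda^{k+1}&=\lambda^k+\mu_k(u^{k+1}-Lv^{k+1}).
\end{aligned}
\right. \tag{5}
$$

**Theorem 3.** *Assume (3), and consider any sequences satisfying (5).*

*(a) The sequences $u^k$ and $Lv^k$ converge to a common limit, and $\lambda^k/\mu_k\to0$.*

*(b) If $D(v)=\|Av-b\|_2^2$ with real $A,b$ and $\ker A\cap\ker L=\{0\}$, then $v^k$ converges as well.*

For $L=\mathrm{id}$, part (a) extends Theorem 2 to exponents $0<p<1$ and to nonlinear measurements, provided that the subproblems have solutions. With $R(u)=\gamma\|u\|_0$, it covers the "direct" ADMM for sparse recovery considered in [1].

When $L$ is the discrete gradient, (5) includes the isotropic scheme of [5], up to normalization and the sign of $\lambda$. Part (b) then weakens both hypotheses of [5, Theorem 3], namely the growth condition on $\mu_k$ and the injectivity of $L$.

## IV. Proofs

### A. Existence of minimizers

*Proof of Theorem 1.* For $J\subset E$, let $X_J$ be the linear space of vectors that have no jumps outside $J$. Its image $AX_J$ is a subspace of a finite-dimensional space, hence closed. It therefore contains a point $Ax_J$, with $x_J\in X_J$, that is nearest to $b$ in the $p$-norm.

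If $x$ has jump set $J$, then $x_J$ has no more jumps than $x$ and no larger residual. Thus $P_\gamma(x_J)\le P_\gamma(x)$, and the best of the finitely many $x_J$ is a minimizer. ∎

### B. Convergence

*Proof of Theorem 2.* Put $M=\gamma|E|$, so that the jump penalty takes values in $[0,M]$. Write $D_k=\|Av^k-b\|_p^p\ge0$ and

$$
w^k=u^{k+1}+\frac{\lambda^k}{\mu_k},\qquad
\alpha_k=\|w^k-v^k\|_2,\qquad
\beta_k=\|v^{k+1}-w^k\|_2 .
$$

Compare $u^{k+1}$ with $v^k-\lambda^k/\mu_k$ in the first line of (2), and $v^{k+1}$ with $v^k$ in the second. This gives

$$
\frac{\mu_k}2\alpha_k^2\le M,\qquad
D_{k+1}+\frac{\mu_k}2\beta_k^2\le D_k+\frac{\mu_k}2\alpha_k^2\le D_k+M. \tag{6}
$$

Since $s\le\frac12+\frac12s^2$ for all real $s$, we get

$$
\sqrt{\mu_k}\,(\alpha_k+\beta_k)\le1+\frac{\mu_k}2\alpha_k^2+\frac{\mu_k}2\beta_k^2\le1+2M+D_k-D_{k+1}.
$$

Dividing by $\sqrt{\mu_k}$ and using $\mu_k\le\mu_{k+1}$ and $D_{k+1}\ge0$, we obtain

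$$
\alpha_k+\beta_k\le\frac{1+2M}{\sqrt{\mu_k}}+\frac{D_k}{\sqrt{\mu_k}}-\frac{D_{k+1}}{\sqrt{\mu_{k+1}}}. \tag{7}
$$

The last two terms telescope, so by (3)

$$
\sum_{k=0}^\infty(\alpha_k+\beta_k)\le\frac{D_0}{\sqrt{\mu_0}}+(1+2M)\sum_{k=0}^\infty\frac1{\sqrt{\mu_k}}<\infty .
$$

The left-hand side is the length of the polygonal path $v^0,w^0,v^1,w^1,\dots$. Hence $v^k$ and $w^k$ converge to a common limit $x^*$.

The third line of (2) says that $\lambda^{k+1}=\mu_k(w^k-v^{k+1})$. Therefore $\|\lambda^{k+1}\|_2/\mu_{k+1}\le\beta_k\to0$, and so $u^{k+1}=w^k-\lambda^k/\mu_k\to x^*$. ∎

The minimality of $u^{k+1}$ and $v^{k+1}$ was used only in (6). Theorem 2 thus remains true for approximate solvers whose objective values are no larger than those of the two comparison points.

### C. Other data terms and splittings

*Proof of Theorem 3.* (a) Keep the definition of $w^k$, and put

$$
D_k=D(v^k),\qquad \alpha_k=\|w^k-Lv^k\|_2,\qquad \beta_k=\|Lv^{k+1}-w^k\|_2 .
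$$

Comparing $u^{k+1}$ with $Lv^k-\lambda^k/\mu_k$ and $v^{k+1}$ with $v^k$ in (5) gives (6), and hence (7). So the path $Lv^0,w^0,Lv^1,w^1,\dots$ has finite length and converges. From $\lambda^{k+1}=\mu_k(w^k-Lv^{k+1})$ we get $\lambda^k/\mu_k\to0$ as before. Thus $u^{k+1}=w^k-\lambda^k/\mu_k$ has the same limit as $Lv^k$.

(b) Let $Q$ be the orthogonal projection onto $\ker L$, so that $QL^T=0$. The normal equation of the second subproblem is

$$
2A^T(Av^{k+1}-b)+\mu_kL^T(Lv^{k+1}-w^k)=0 .
$$

Applying $Q$ shows that $QA^TAv^k=QA^Tb$ for all $k\ge1$. Define the linear map $Sv=(Lv,\,QA^TAv)$. By part (a), the sequence $Sv^k$ converges.

If $Sv=0$, then $v\in\ker L$, so $v=Qv$ and $\|Av\|_2^2=\langle v,QA^TAv\rangle=0$. The kernel condition gives $v=0$. Hence $S$ has a linear left inverse, and $v^k$ converges. ∎

## V. Conclusion and outlook

Under condition (3), the convergence of the ADMM iteration of [1] follows from two properties of the functional: the jump penalty is bounded, and the data term is non-negative. These give the telescoping inequality (7), and with it an explicit bound on the length of the trajectory. The argument does not address how close $P_\gamma(x^*)$ is to the minimum. An estimate of that kind would have to use the structure of $A$ and of the jump penalty, which the present proof ignores.
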